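\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\supp}{\operatorname{supp}}

\title{Optimization-Free Diffusion Models Are Minimax Optimal\\ at Weak Coupling -- A Cluster Expansion Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khoo, Oster and Peng proposed to train a diffusion model by linear algebra alone, using a cluster basis of eigenfunctions of the forward process. We prove that this method is statistically optimal in high dimensions after an asymptotically negligible enlargement of the basis. The targets are Boltzmann distributions on the $d$-dimensional torus with unknown $C^\alpha$ interactions of $r$ variables, a given interaction graph of bounded degree, and arbitrary hidden variables. Below a coupling threshold that does not depend on $d$, the law generated from $N$ samples has Kullback--Leibler error $O(d\,N^{-2\alpha/(2\alpha+r)})$. This is the minimax rate in both $d$ and $N$, with no logarithmic loss, and the running time is linear in $d$. At arbitrary coupling the same algorithm is consistent on lattices, uniformly in $d$. A threshold is nevertheless necessary: at a fixed finite coupling, the score error of every Fourier expansion of polynomial size can decay only logarithmically.

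\medskip\noindent\textbf{Keywords:} diffusion models, linear score matching, minimax rates, latent graphical models, cluster expansion
\end{abstract}

\section{Introduction}

A diffusion model reduces sampling from an unknown density $\rho_0$ to a regression problem. The data are passed through a noising process, which in this paper is Brownian motion on $\T^d=(\mathbb R/2\pi\Z)^d$:
\begin{equation}\label{eq:forward}
\mathrm dX_t=\sqrt2\dd W_t,\qquad X_0\sim\rho_0 .
\end{equation}
Let $\rho_t$ be the density of $X_t$ with respect to the uniform probability measure, and let $s(t,x)=\nabla\log\rho_t(x)$ be its score. One looks for a vector field $v$ with small error
\begin{equation}\label{eq:loss}
\int_0^\infty\|v(t)-s(t)\|_t^2\dd t,\qquad \|g\|_t^2:=\int|g|^2\rho_t\dd x,
\end{equation}
and generates samples by reversing \eqref{eq:forward} with $v$ in place of $s$.

Most statistical guarantees for this procedure assume that a nonconvex neural loss has been minimized globally. Khoo, Oster and Peng \cite{KOP} avoid this assumption. They expand $v$ in eigenfunctions of the forward generator that involve only a few nearby coordinates. Training then amounts to solving linear systems, whose entries at every time are explicit functions of one table of empirical moments. The method performs well in their experiments on Boltzmann distributions in up to $64$ dimensions.

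Their analysis requires the ratio of $\rho_0$ to the base density to be uniformly close to a constant. For a Boltzmann distribution with $d$ local interactions, this in general forces each interaction to have strength $O(1/d)$. Their general bound also has a residual that does not vanish as the basis grows, and they leave the statistical error open. So the question behind their proposal has remained unanswered. Does linear algebra really escape the curse of dimensionality, and how much accuracy does it lose against the best possible estimator?

\subsection{Contributions}

We study targets built from unknown $C^\alpha$ interactions of at most $r$ variables, some of which may be hidden. One algorithm gives all the upper bounds.

\begin{enumerate}
\item \emph{At weak coupling only a constant factor is lost.} If the interactions are smaller than a constant independent of $d$, the generated law $\hat\rho$ satisfies
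\[
\E\,\KL(\rho_0\|\hat\rho)\le C\,d\,N^{-2\alpha/(2\alpha+r)}
\]
for all $d$ and $N$ (Theorem~\ref{thm:main}). The bound includes the approximation, statistical and discretization errors. It matches the minimax lower bound (Proposition~\ref{prop:minimax}), and the cost is linear in $d$.

\item \emph{Two guarantees hold at every coupling} (Theorem~\ref{thm:all}). Without hidden variables, the same bound holds once $N$ is large enough in terms of $d$. On lattices, with or without hidden variables, the error per coordinate tends to zero at a logarithmic rate that is uniform in $d$. No mixing assumption is needed.

\item \emph{At strong coupling the polynomial rate is lost} (Theorem~\ref{thm:barrier}). There are pairwise models with hidden variables and a fixed coupling for which every Fourier score of size $m$ has error at least $c\,d/(\log m\log\log m)$. Each component of their exact score can be computed in $(\log m)^{O(1)}$ operations.
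\end{enumerate}

For the banded pair potentials of \cite{KOP} we have $r=2$. Total variation error $\epsilon$ is then reached with $O((d/\epsilon^2)^{1+1/\alpha})$ samples.

\subsection{Related Work}

\textbf{Minimax rates for diffusion models:} For unstructured smooth densities in fixed dimension, optimal rates were obtained up to logarithms in \cite{OAS} and exactly in \cite{DKXZ}. The closest results to ours are \cite{KKOC,FGL}. For densities that factor into functions of $r$ variables, they reach the total variation rate $N^{-\alpha/(2\alpha+r)}$ up to logarithms. They treat $d$ as fixed, have no hidden variables, and assume empirical risk minimization over neural networks. Theorem~\ref{thm:all}(a) obtains the periodic counterpart of their rate from linear systems. Theorem~\ref{thm:main} makes it uniform in $d$ and allows hidden variables. Neural scores for graphical models are also studied in \cite{MW,GLMRT}.

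\textbf{Linear score models:} Polynomial regression gives quasi-polynomial diffusion algorithms for Gaussian mixtures \cite{GKL,CKS}. Low-degree approximation theorems are now available for strongly log-concave measures \cite{Biz} and for high-temperature spin systems \cite{CGMV}. Regression on all polynomials of degree $k$ uses about $d^k$ features, however, whereas an optimal rate leaves room for only $O(N^{r/(2\alpha+r)})$ features per coordinate. For fully observed models one can also fit the potentials directly, as in \cite{SKX}, and then run a Markov chain. With hidden variables this route is not directly available, since the observed law need not be Markov on any sparse graph.

\textbf{Tools:} Cluster expansions were applied to diffused Gibbs measures in \cite{DR}. We use Barvinok's method of truncating the logarithm of a zero-free partition function \cite{Bar}, whose coefficients are sums over connected clusters \cite{PR}. Zero-freeness is proved by an induction in the style of Dobrushin \cite{Dob}. Hyperbolic crosses are classical \cite{DTU}. The passage from score error to sampling error follows \cite{CCLLSZ,CDS}. Theorem~\ref{thm:all}(b) uses the idea of the thermal area law \cite{WVHC}, and parities are a familiar source of hardness in hidden Markov models \cite{MR}. The new ingredient is a grading of the cluster expansion jointly by frequency and noise level.

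\subsection{Organization}

Section~\ref{sec:idea} defines the targets and explains the main idea. Section~\ref{sec:alg} specifies the algorithm. Section~\ref{sec:error} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. The central approximation result is proved in the appendix.

\section{Main Idea -- Large Clusters Are Cheaper than Single Interactions}\label{sec:idea}

There are $d$ visible variables $x_i\in\T$ and finitely many hidden variables $z_v$. Each hidden variable takes values in an arbitrary probability space, and $\E_z$ is the expectation under the product of these spaces. A \emph{factor} is a nonempty set of variables. It is \emph{visible} if it contains no hidden variable. A family of factors is \emph{connected} if its intersection graph is connected.

\begin{assumption}\label{ass}
Let $\alpha>1$, $r\ge2$, $D\ge1$ and $\delta>0$. The family $\mathcal A$ consists of factors of size at most $r$, and every variable lies in at least one and at most $D$ of them. The target is
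\[
\rho_0(x)\propto\E_z\exp\Big(\sum_{a\in\mathcal A}f_a(x,z)\Big),
\]
where $f_a$ is measurable, depends only on the variables in $a$, and has H\"older norm $\sup_z\|f_a(\cdot,z)\|_{C^\alpha}\le\delta$.
\end{assumption}

The algorithm knows $\mathcal A$ and $\alpha$. It knows neither the potentials nor the hidden spaces. Potentials may vanish, so it suffices to know a supergraph. Hidden Markov random fields and sparse deep Boltzmann machines are examples. A perturbation of a known positive $C^\alpha$ product density, such as a fixed mean-field base, takes this form after each coordinate is transformed by its distribution function.

Constants $C,c>0$ depend only on $\alpha,r,D,\delta$. Put $\kappa=D\delta$, and let $P_t=e^{t\Delta}$. Then $|\partial_i\log\rho_0|\le\kappa$. Since $s(t)=P_t(\rho_0s(0))/\rho_t$, the components of the score satisfy
\begin{equation}\label{eq:bounded}
|s^{(i)}(t,x)|\le\kappa .
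\end{equation}
Consequently the marginal density of any $n$ coordinates of $X_t$ lies between $e^{-\pi\kappa n}$ and $e^{\pi\kappa n}$.

We split the score into its first-order part and a remainder:
\begin{equation}\label{eq:split}
s^{(i)}(t)=\sum_{a\ni i,\ a\text{ visible}}\partial_iP_tf_a+R_i(t).
\end{equation}
Resolving each $f_a$ to accuracy $K^{-\alpha}$ takes about $K^r$ modes. This is the local cluster basis of \cite{KOP}, and it already uses all the degrees of freedom that an optimal estimator can afford. The remainder involves clusters of every size, and it does not shrink as $K$ grows.

The remainder turns out to be cheaper to represent than the first-order part. Suppose that two interactions are linked through a visible variable. If both oscillate rapidly, they share the frequency range of that variable, so their product needs fewer modes than a naive count suggests. If one of them varies slowly on the scale $\sqrt t$, the noise hardly changes it, so the link is weak. Either case gains a power, and the gains accumulate over a cluster of any size. As a result, $K^{r-\gamma}$ further modes suffice for some $\gamma>0$.

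\section{Details of the Method}\label{sec:alg}

\subsection{Choosing the Basis}

We use the real eigenfunctions $\phi_k(x)=\cos(k\cdot x)+\sin(k\cdot x)$, $k\in\Z^d$. They are orthonormal for the uniform measure. If $\mathcal S=-\mathcal S$, then $\sum_{k\in\mathcal S}\phi_k^2=|\mathcal S|$, and these functions span the real trigonometric polynomials with spectrum in $\mathcal S$.

Let $N\ge16$, and set
\[
K=\lceil N^{1/(2\alpha+r)}\rceil,\qquad \gamma=\frac1{4(r+1)\alpha},\qquad \zeta=\sum_{n\in\Z}(1+|n|)^{-1-\gamma/r},\qquad B=2erD\zeta^r .
\]
Let $\tau_i(k)$ be the smallest size of a connected family of factors covering $\{i\}\cup\supp k$, or $\infty$ if there is none. Define
\begin{align*}
\mathcal B_i&=\{k:\ |k|_\infty\le K,\ \supp k\subseteq a\text{ for some }a\ni i\},\\
\mathcal H_i&=\Big\{k:\ B^{\tau_i(k)}\prod_{v=1}^d(1+|k_v|)\le K^{r-2\gamma}\Big\},\\
\mathcal S_i(t)&=\{k\in\mathcal B_i:\ t|k|_\infty^2\le K\}\cup\mathcal H_i .
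\end{align*}
Here $\mathcal B_i$ is the local cluster basis at site $i$, and $\mathcal H_i$ is a hyperbolic cross weighted by the graph. The condition on $t$ drops modes that the forward process has already damped by $e^{-K}$.

We will use the following standard count several times. In a graph of maximum degree $\Delta\ge1$, a given vertex lies in at most $(e\Delta)^{n-1}$ connected sets of $n$ vertices. In particular, at most $(erD)^n$ connected families of $n$ factors cover $i$.

\begin{lemma}\label{lem:size}
We have $|\mathcal B_i|\le D(2K+1)^r$ and $|\mathcal H_i|\le K^{r-\gamma}$.
\end{lemma}
\begin{proof}
The first bound is immediate. Raising the inequality that defines $\mathcal H_i$ to the power $1+\gamma/r$ gives
\[
1\le K^{r-\gamma}B^{-\tau_i(k)}\prod_v(1+|k_v|)^{-1-\gamma/r}\qquad(k\in\mathcal H_i).
\]
Sum over $k$, grouped by a minimal covering family. This yields $|\mathcal H_i|\le K^{r-\gamma}\sum_{n\ge1}(erD\zeta^r/B)^n=K^{r-\gamma}$.
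\end{proof}

\subsection{Solving for the Score and Generating Samples}

Put $h=K^{-2\alpha}$, $J=\lceil h^{-1}\log N\rceil$ and $t_j=jh$. The following is the ridge-regularized algorithm of \cite{KOP}, run with the basis above.

\begin{algo}\label{alg}
The input consists of independent samples $x^{(1)},\dots,x^{(N)}$ from $\rho_0$.
\begin{enumerate}
\item Compute the moments $\mu_k=N^{-1}\sum_ne^{\ii k\cdot x^{(n)}}$ needed in step 2.
\item For each $i$ and each $t\in\{t_1,\dots,t_J\}$, form for $k,l\in\mathcal S_i(t)$
\[
\hat A_{kl}=e^{-t|k-l|^2}\operatorname{Re}\mu_{k-l}+e^{-t|k+l|^2}\operatorname{Im}\mu_{k+l},\qquad
\hat b_k=k_ie^{-t|k|^2}(\operatorname{Re}\mu_k-\operatorname{Im}\mu_k).
\]
With $\lambda=80|\mathcal S_i(t)|(\log N)/N$, solve $(\hat A+\lambda I)\hat c=-\hat b$. Set $\hat s^{(i)}(t)=\sum_k\hat c_k\phi_k$.
\item Draw $Y_J$ uniformly. For $j=J,\dots,1$, put $Y_{j-1}=Y_j+2h\hat s(t_j,Y_j)+\sqrt{2h}\,G_j$ modulo $2\pi$, with independent standard Gaussian vectors $G_j$. Output $Y_0$.
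\end{enumerate}
\end{algo}

We write $\hat\rho$ for the law of $Y_0$ given the data. For each coordinate there are $O(K^{2r})$ moments and $J$ linear systems of size $O(K^r)$. Up to powers of $\log N$, the total number of operations is therefore $O(dNK^{2r})=O(dN^3)$.

\section{Error Estimation}\label{sec:error}

Let $\mathcal E=\sum_{j=1}^Jh\|\hat s(t_j)-s(t_j)\|_{t_j}^2$ be the score error on the time grid.

\begin{theorem}\label{thm:main}
There is $\delta_0=\delta_0(\alpha,r,D)>0$ with the following property. If Assumption~\ref{ass} holds with $\delta\le\delta_0$, then for all $d\ge1$ and $N\ge16$,
\begin{equation}\label{eq:main}
\E\,\mathcal E+\E\,\KL(\rho_0\|\hat\rho)\le C\,d\,N^{-2\alpha/(2\alpha+r)} .
\end{equation}
\end{theorem}

\subsection{Statistical and Sampling Errors}

The following oracle inequality holds at every coupling. It does not require the Gram matrices to be well conditioned.

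\begin{proposition}\label{prop:oracle}
Suppose Assumption~\ref{ass} holds. Let $v_{ij}$ be deterministic real trigonometric polynomials with spectrum in $\mathcal S_i(t_j)$ and $\|v_{ij}\|_\infty\le\Lambda$. Then
\[
\E\,\mathcal E+\E\,\KL(\rho_0\|\hat\rho)\le C\sum_{i,j}h\|v_{ij}-s^{(i)}(t_j)\|_{t_j}^2+C(1+\Lambda^2)\,d\,N^{-2\alpha/(2\alpha+r)} .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: sampling.} For $t\le t'$ we have $\E[s(t,X_t)\mid X_{t'}]=s(t',X_{t'})$. Hence $\|s^{(i)}(t)\|_t^2$ is nonincreasing in $t$. Telescoping and \eqref{eq:bounded} give
\begin{equation}\label{eq:disc}
\sum_j\int_{t_{j-1}}^{t_j}\E\big|s^{(i)}(t,X_t)-s^{(i)}(t_j,X_{t_j})\big|^2\dd t\le h\kappa^2 .
\end{equation}
The time reversal of \eqref{eq:forward} has drift $2s$. All drifts are bounded, so Girsanov's theorem and data processing give, conditionally on the data,
\begin{align*}
\KL(\rho_0\|\hat\rho)&\le\KL(\rho_{t_J}\|1)+\sum_j\int_{t_{j-1}}^{t_j}\E|s(t,X_t)-\hat s(t_j,X_{t_j})|^2\dd t\\
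&\le\kappa^2d\,(N^{-2}+h)+\mathcal E .
\end{align*}
The last line uses the orthogonality of conditional expectation and \eqref{eq:disc}. It also uses $\KL(\rho_t\|1)\le\frac12e^{-2t}\|s(0)\|_0^2$, which follows from the logarithmic Sobolev inequality on $\T^d$. It remains to bound $\E\,\mathcal E$.

\emph{Step 2: one linear system.} Fix $i$ and $t=t_j$. Write $\mathcal S=\mathcal S_i(t)$, $m=|\mathcal S|$, $\phi=(\phi_k)_{k\in\mathcal S}$ and $v=v_{ij}=c_*^\top\phi$. Then $\hat A$ and $\hat b$ are the empirical means of
\[
A(x)=P_t(\phi\phi^\top)(x)\succeq0,\qquad b(x)=P_t(\partial_i\phi)(x).
\]
Their expectations are $A=\int\phi\phi^\top\rho_t$ and $-\int\phi\,s^{(i)}\rho_t$. Put $H=A+\lambda I$, and write $|u|_H^2=u^\top Hu$.

Since $\operatorname{tr}A(x)=m$, the matrix $H^{-1/2}(A(x)+\lambda I)H^{-1/2}$ has norm at most $1+m/\lambda$. Its mean is $I$. By the matrix Chernoff bound \cite{Tropp}, the event $\hat A+\lambda I\succeq H/2$ fails with probability at most
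\[
m\exp\Big(-\frac N{8(1+m/\lambda)}\Big)\le CmN^{-5}.
\]
All frequencies satisfy $|k|_\infty\le K^r\le CN$. Thus $\|\hat s^{(i)}(t)\|_\infty\le\sqrt m\,|\hat b|/\lambda\le CN^2$ always, and the failure event contributes at most $Cm/N$ to the risk.

Put $\xi(x)=A(x)c_*+b(x)$, with empirical mean $\hat\xi$. Then $(\hat A+\lambda I)(\hat c-c_*)=-(\hat\xi+\lambda c_*)$. On the good event,
\[
\|\hat s^{(i)}(t)-v\|_t\le|\hat c-c_*|_H\le2|\hat\xi+\lambda c_*|_{H^{-1}} .
\]
We have $\E\xi=\int\phi\,(v-s^{(i)})\rho_t$, so $|\E\xi|_{H^{-1}}\le\|v-s^{(i)}(t)\|_t$. Parseval's identity gives $|\lambda c_*|^2_{H^{-1}}\le\lambda\Lambda^2$. Jensen's inequality gives
\[
\E|A(X_0)c_*|_{H^{-1}}^2\le\Lambda^2\operatorname{tr}(H^{-1}A)\le\Lambda^2m .
\]

To bound the variance of $b(X_0)$, let $\bar\rho_t=\int\rho_t\dd x_i$, viewed as a density on $\T^d$. By \eqref{eq:bounded}, it is within a factor $e^{\pi\kappa}$ of $\rho_t$. The positive definite matrix $\bar A=\int\phi\phi^\top\bar\rho_t$ is block diagonal according to the value of $|k_i|$, and $H\succeq e^{-\pi\kappa}\bar A$. Split any $p=u^\top\phi$ into its parts $p_n$ with $|k_i|=n$. Jensen's inequality for the heat flow in the coordinates other than $i$ gives
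\[
\E(u^\top b(X_0))^2\le e^{\pi\kappa}\int(P_t\partial_ip)^2\bar\rho_0\le e^{\pi\kappa}\sum_nn^2e^{-2n^2t}\int p_n^2\,\bar\rho_t .
\]
Taking the trace against $H^{-1}\preceq e^{\pi\kappa}\bar A^{-1}$ yields $\E|b(X_0)|^2_{H^{-1}}\le e^{2\pi\kappa}\sum_{k\in\mathcal S}k_i^2e^{-2k_i^2t}$. Altogether,
\[
\E\|\hat s^{(i)}(t)-s^{(i)}(t)\|_t^2\le C\|v-s^{(i)}(t)\|_t^2+\frac CN\sum_{k\in\mathcal S}k_i^2e^{-2k_i^2t}+C(1+\Lambda^2)\frac{m\log N}N .
\]

\emph{Step 3: summing over time.} For every $k$,
\begin{equation}\label{eq:half}
\sum_jh\,k_i^2e^{-2k_i^2t_j}\le\tfrac12 .
\end{equation}
By Lemma~\ref{lem:size}, the middle terms therefore sum to at most $CK^r/N$ for each $i$. Moreover,
\[
|\mathcal S_i(t)|\le K^{r-\gamma}+CK^{r-1}\big(1+\sqrt{K/t}\big).
\]
So the last terms sum to at most $C(1+\Lambda^2)K^{r-\gamma}(\log N)^2/N\le C(1+\Lambda^2)K^r/N$. Finally, $K^r/N$ and $h$ are both at most $CN^{-2\alpha/(2\alpha+r)}$.
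\end{proof}

\subsection{Approximation at Weak Coupling}

The next statement makes the idea of Section~\ref{sec:idea} precise. It is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:rem}
There are $\eta,\delta_0>0$, depending only on $\alpha,r,D$, with the following property. Under Assumption~\ref{ass}, let $t>0$. Suppose either that $\delta\le\delta_0$, or that there are no hidden variables and $\delta t^{\eta/2}\le\delta_0$. Then for each $i$ there is a real trigonometric polynomial $p$ with spectrum in $\mathcal H_i$ such that
\[
\|R_i(t)-p\|_\infty\le C(1+t^{-1/2})K^{-\alpha-\eta}.
\]
\end{proposition}

We also need the usual dyadic decomposition. Taking differences of de la Vall\'ee Poussin means and applying Jackson's theorem, we write
\begin{equation}\label{eq:dyadic}
f_a=\sum_{\ell\ge0}f_{a,\ell},\qquad\|f_{a,\ell}\|_\infty\le C_{\alpha,r}\,\delta\,2^{-\alpha\ell}.
\end{equation}
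Here $f_{a,\ell}(\cdot,z)$ is a trigonometric polynomial of degree at most $2^\ell$ in each visible variable of $a$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $f_a^K=\sum_{2^\ell\le K}f_{a,\ell}$. Since $\alpha>1$, Bernstein's inequality gives $\|\partial_if_a^K\|_\infty\le C$. Take the sum of $\partial_iP_{t_j}f_a^K$ over the visible factors $a\ni i$, and delete its modes with $t_j|k|_\infty^2>K$. The deletion changes it by at most $CK^{r+1}e^{-K}$ uniformly. Add the polynomial of Proposition~\ref{prop:rem} at time $t_j$, and call the result $v_{ij}$.

Its spectrum lies in $\mathcal S_i(t_j)$. It satisfies $\|v_{ij}\|_\infty\le C$, because $|R_i|\le2\kappa$ and $t_j^{-1/2}\le K^\alpha$. The marginals on $r$ coordinates are bounded, so Parseval's identity and \eqref{eq:half} give
\[
\sum_jh\|\partial_iP_{t_j}(f_a-f_a^K)\|_{t_j}^2\le C\|f_a-f_a^K\|_\infty^2\le CK^{-2\alpha}.
\]
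The remainder contributes at most
\[
C\sum_jh(1+t_j^{-1})K^{-2\alpha-2\eta}\le C(\log N)K^{-2\alpha-2\eta}\le CK^{-2\alpha}.
\]
Now apply Proposition~\ref{prop:oracle}.
\end{proof}

\subsection{Arbitrary Coupling}

\begin{theorem}\label{thm:all}
Let Assumption~\ref{ass} hold with any $\delta>0$.
\begin{enumerate}
\item[(a)] If there are no hidden variables, then \eqref{eq:main} holds for $N\ge N_0(d,\alpha,r,D,\delta)$. The constant $C$ does not depend on $d$.
\item[(b)] Suppose that after deleting at most $\epsilon d$ factors, every connected component has at most $n$ factors, where $n\le c\log N/\log\log N$. Then
\[
\E\,\mathcal E+\E\,\KL(\rho_0\|\hat\rho)\le Cd\,(\epsilon+1/\log N).
\]
\end{enumerate}
\end{theorem}

For fixed $d$, part (a) needs no knowledge of the factorization, since $\mathcal A$ may contain all $r$-subsets. For a finite-range model on a box in $\Z^p$, with boundedly many hidden variables per site, we can cut the box into cubes. Part (b) then gives error $O((\log\log N/\log N)^{1/p})$ per coordinate, at any temperature and in any volume.

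\begin{proof}
(a) For $t_j\le t_*:=(\delta_0/\delta)^{2/\eta}$, use the same $v_{ij}$ as before. For $t\ge t_*$, the Fourier coefficients of $\rho_t$ are at most $e^{-t_*|k|^2}$ in modulus, and $\rho_t\ge e^{-\pi\kappa d}$. Hence $s^{(i)}(t)$ is holomorphic and bounded on a complex strip. The width and the bound depend on $d$, but not on $t$ or on the potentials.

For large $K$, truncating $s^{(i)}(t)$ to $|k|_1\le(\log K)^2$ therefore gives uniform error at most $K^{-\alpha-1}$. This function depends only on the connected component of $i$, so its modes have $\tau_i(k)\le Dd$. For large $K$ the retained modes lie in $\mathcal H_i$. Apply Proposition~\ref{prop:oracle}.

(b) Let $\nu_0$ be the model obtained by setting the deleted potentials to zero. Let $\tilde s(t)$ be the score of $\nu_t=P_t\nu_0$. The dissipation identity for relative entropy gives
\begin{equation}\label{eq:area}
\int_0^\infty\|s(t)-\tilde s(t)\|_t^2\dd t\le\KL(\rho_0\|\nu_0)\le2\delta\epsilon d .
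\end{equation}
Each $\tilde s^{(i)}$ depends on at most $rn$ coordinates. On these coordinates the marginal of $\rho_0$ is at most $e^{2\pi\kappa rn}$ times that of $\nu_0$. So \eqref{eq:disc} holds for $\tilde s^{(i)}$ along the process started from $\rho_0$, with that extra factor. Together with \eqref{eq:disc} for $s$, \eqref{eq:area} and the triangle inequality, this gives
\[
\sum_jh\|s(t_j)-\tilde s(t_j)\|_{t_j}^2\le Cd\,(\epsilon+he^{2\pi\kappa rn})\le Cd\,(\epsilon+1/\log N).
\]

It remains to approximate $\tilde s^{(i)}$. With $G$ standard Gaussian, integration by parts gives
\[
|\partial_v\partial_i\nu_t(x)|\le\kappa(2t)^{-1/2}\,\E\big[\nu_0(x+\sqrt{2t}\,G)\,|G_v|\big]\le Ct^{-1/2}\nu_t(x).
\]
In the last step we compared $\nu_0$ with its average over $x_v$. Thus $|\partial_v\tilde s^{(i)}(t)|\le C(1+t^{-1/2})$.

Let $v_{ij}$ be the convolution of $\tilde s^{(i)}(t_j)$, in each of its coordinates, with a positive Jackson kernel of degree about $(\log N)^2$. Then $|v_{ij}|\le\kappa$, and the uniform error is at most $Cn(1+t_j^{-1/2})/(\log N)^2$. The squared errors, weighted by $h$, sum to at most $C/\log N$ per coordinate. For small $c$ we have $B^n(1+C\log^2N)^{rn}\le K^{r-2\gamma}$, so the spectrum lies in $\mathcal H_i$. Apply Proposition~\ref{prop:oracle}.
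\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Optimality of the Rate}

\begin{proposition}\label{prop:minimax}
Suppose $\mathcal A$ contains at least $c_0d$ disjoint visible factors of size $r$. For every $\delta>0$ and every estimator $\hat\rho$, some target satisfying Assumption~\ref{ass} has
\[
\E\,\KL(\rho_0\|\hat\rho)\ge c\,c_0\,d\,N^{-2\alpha/(2\alpha+r)}.
\]
\end{proposition}

\begin{proof}
Set all other potentials to zero. Draw the densities on the disjoint factors independently from Assouad's prior. Under this prior a density is $1$ plus a sum of disjoint, mean-zero bumps with random signs, of width about $N^{-1/(2\alpha+r)}$ and height $cN^{-\alpha/(2\alpha+r)}$. For small $c$ its logarithm has $C^\alpha$ norm at most $\delta$. The Bayes risk for one factor in squared Hellinger distance, and hence in $\KL$, is at least $cN^{-2\alpha/(2\alpha+r)}$ by Assouad's lemma \cite{Tsy}.

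By the chain rule, $\KL(\rho_0\|\hat\rho)$ is at least a sum of one term for each of these factors. The term compares the factor's density with the conditional law under $\hat\rho$, given a fresh draw of the preceding factors from $\rho_0$. That draw and the data on the other coordinates are independent of this factor's density and data. Each term is thus the risk of a randomized estimator for one factor, and the bounds add.
\end{proof}

\subsection{A Barrier at Strong Coupling}

For $v=\sum_kv_ke^{\ii k\cdot x}$, define the size $\|v\|_*=\sum_k(1+|k|)|v_k|$. Expansions with polynomially many terms, and polynomially bounded frequencies and coefficients, have polynomial size. In particular, Algorithm~\ref{alg} returns components of size $N^{O(1)}$.

\begin{theorem}\label{thm:barrier}
There is $\delta_1=\delta_1(\alpha)$ with the following property. For all large $m$ and all $d\ge C\log m\log\log m$, there is a target satisfying Assumption~\ref{ass} with $r=2$, $D=5$, $\delta=\delta_1$ and at most four states per hidden variable, such that
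\[
\int_0^\infty\|v(t)-s(t)\|_t^2\dd t\ge\frac{c\,d}{\log m\,\log\log m}
\]
whenever $\|v^{(i)}(t)\|_*\le m$ for all $i$ and $t$. The field $v$ may be chosen with full knowledge of the target.
\end{theorem}

\begin{proof}
\emph{The model.} Let $n=\lceil\log_2m\rceil$, and let $q$ be an even integer close to a large constant times $\log n$. Take a $3$-regular graph on $q$ vertices whose edge expansion is at least an absolute constant $c_1$. For $j\in\Z/n\Z$, let $z_j\in\{\pm1\}^q$ be independent Ising ferromagnets on this graph, at inverse temperature $10/c_1$. The probability that at least $q/10$ spins of $z_j$ are in the minority is at most $2^qe^{-2q}\le e^{-q}$.

For signs $\varepsilon_j$, consider the following density on $nq$ visible variables:
\begin{equation}\label{eq:block}
\E\prod_{j,u}\Big(1+\tfrac18\,\varepsilon_jz_{j,u}z_{j+1,u}\cos x_{j,u}\Big).
\end{equation}
Each $z_j$ is symmetric, so this density depends only on $\prod_j\varepsilon_j$. Call its two values $\rho^+$ and $\rho^-$. They are translates of each other. Let $\rho^\circ=(\rho^++\rho^-)/2$. The target consists of $\lfloor d/(nq)\rfloor$ independent copies of $\rho^+$, with any remaining coordinates uniform.

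Each term of the product in \eqref{eq:block}, with $\varepsilon_j=1$, is the average over one hidden variable $(y,y')\in\{\pm1\}^2$ of
\[
(1+\tfrac12yz_{j,u})(1+\tfrac12y'z_{j+1,u})(1+\tfrac12yy'\cos x_{j,u}).
\]
So the target has pair potentials of bounded norm, and each variable lies in at most five factors.

\emph{The two densities are far apart.} Let $\omega_j$ be the majority sign of $z_j$. If all minorities are smaller than $q/10$, then $\omega_j\omega_{j+1}\sum_uz_{j,u}z_{j+1,u}\ge0.6q$. By Hoeffding's inequality, $\sum_u\cos x_{j,u}$ then has sign $\varepsilon_j\omega_j\omega_{j+1}$, except with probability $e^{-cq}$. By the choice of $q$, the product of these $n$ signs equals $\prod_j\varepsilon_j$ with probability at least $9/10$. Fano's inequality and translation invariance give
\begin{equation}\label{eq:js}
\KL(\rho^+\|1)-\KL(\rho^\circ\|1)\ge\tfrac13 .
\end{equation}

\emph{Their Fourier coefficients are close.} If $k$ vanishes on a whole layer $j$, its coefficient does not depend on $\varepsilon_j$, so it is the same for $\rho^+$ and $\rho^-$. Otherwise both coefficients have modulus at most $16^{-n}$. Hence the Fourier coefficients of $\rho_t^+$ and $\rho_t^\circ$ differ by at most $16^{-n}e^{-t}$.

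\emph{The score error.} Write $I(\nu)=\int|\nabla\log\nu|^2\nu$. For the coordinates $i$ in one copy, integration by parts gives
\[
\sum_i\|v^{(i)}-s^{(i)}\|_t^2=I(\rho_t^+)+\sum_i\int\big((v^{(i)})^2+2\partial_iv^{(i)}\big)\rho_t .
\]
In the last integrals, replace this copy of $\rho_t^+$ by $\rho_t^\circ$. This changes the sum by at most $3nq\,m^216^{-n}e^{-t}$. After the replacement, completing the square shows that the sum is at least $-I(\rho_t^\circ)$. Therefore
\begin{equation}\label{eq:pointwise}
\sum_i\|v^{(i)}-s^{(i)}\|_t^2\ge I(\rho_t^+)-I(\rho_t^\circ)-3nq\,4^{-n}e^{-t}.
\end{equation}
Integrate in time, using \eqref{eq:js} and de Bruijn's identity $\int_0^\infty I(P_t\nu)\dd t=\KL(\nu\|1)$. For large $m$, each copy contributes at least $1/4$, and there are at least $d/(2nq)$ copies.
\end{proof}

Both Fisher informations in \eqref{eq:pointwise} decrease with $t$. Passing to the time grid thus costs only $O(nq(h+N^{-2}))$ per copy. With $m=N^{O(1)}$, it follows that $\mathcal E\ge cd/(\log N\log\log N)$ on these targets for large $N$. So \eqref{eq:main} cannot hold at all couplings.

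Conversely, cutting the cycle of layers into segments and applying Theorem~\ref{thm:all}(b) gives $\E\,\mathcal E\le Cd(\log\log N)^2/\log N$ on the same targets. The two bounds agree up to powers of $\log\log N$.

The obstruction lies in the linear representation. The density $\rho_t^+$ is obtained from \eqref{eq:block} by replacing $\cos$ with $e^{-t}\cos$. It is the trace of a product of $n$ transfer matrices of order $2^q=n^{O(1)}$. Each component of the exact score therefore takes $(\log m)^{O(1)}$ operations to compute.

\section{Conclusion}

For weakly coupled sparse Boltzmann distributions, a diffusion model trained only by linear systems is as accurate as any estimator, up to a constant. This holds uniformly in the dimension and in the presence of hidden variables. The restriction to weak coupling reflects a real transition, since at a finite coupling the score error falls from a polynomial to a logarithmic rate.

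Our results concern the periodic setting with known smoothness and a known supergraph. We have not optimized $\delta_0$ or located the transition between $\delta_0$ and $\delta_1$. Theorem~\ref{thm:barrier} uses hidden variables, and it bounds the score error rather than the error of the generated law. Removing these restrictions remains open.

\appendix

\section{Proof of Proposition~\ref{prop:rem}}\label{app}

In this appendix, constants depend only on $\alpha,r,D$. We begin with a zero-freeness lemma that allows unbounded complex perturbations.

\begin{lemma}\label{lem:zero}
Consider independent random variables and a finite indexed family of sets $a$, each containing at most $r$ of the variables. Suppose that each variable lies in at most $D'$ of the sets. Let $Y_a$ be a complex function of the variables in $a$, with
\[
\|Y_a\|_{L^{2D'}}\le\epsilon_0:=\frac{2^{-rD'-2}}{e(rD'+1)} .
\]
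Then $Z=\E\prod_a(1+Y_a)\ne0$. Moreover, every function $O$ of at most $r$ variables satisfies
\[
\Big|\E\Big[O\prod_a(1+Y_a)\Big]\Big|\le2^{rD'+1}\|O\|_{L^2}|Z| .
\]
\end{lemma}

\begin{proof}
Define $Z_S$ in the same way for a subfamily $S$. We prove by induction on $|S|$ that $Z_S\ne0$ and that $|Z_{S\setminus\{a\}}|\le2|Z_S|$ for every $a\in S$. Suppose this holds for all families of size at most $|S|$.

Let $o$ be the set of variables of $O$. Expand the product, and group its terms by the collection $\Gamma$ of chosen sets that are connected to $o$. By independence,
\[
\E\Big[O\prod_{a\in S}(1+Y_a)\Big]=\sum_\Gamma\E\Big[O\prod_{a\in\Gamma}Y_a\Big]Z_{S_\Gamma}.
\]
Here $S_\Gamma$ consists of the sets in $S$ that meet neither $o$ nor any member of $\Gamma$.

There are at most $(e(rD'+1))^n$ collections with $|\Gamma|=n$. For each of them, the induction hypothesis gives $|Z_{S_\Gamma}|\le2^{rD'(n+1)}|Z_S|$. Finner's inequality \cite{Fin} states that $\E\prod_a|W_a|\le\prod_a\|W_a\|_{L^{D'}}$ when each independent variable enters at most $D'$ of the functions $W_a$. Applied to $W_a=|Y_a|^2$, and combined with Cauchy--Schwarz, it gives $|\E[O\prod_\Gamma Y_a]|\le\|O\|_{L^2}\epsilon_0^n$. Summing the geometric series proves the stated bound for $S$.

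Taking $O=Y_a$ with $a\notin S$ gives $|Z_{S\cup\{a\}}-Z_S|\le|Z_S|/2$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rem}]
Choose $\eta\in(0,\frac12]$ so small that
\begin{equation}\label{eq:eta}
(r-4\gamma+\alpha\eta)(1+4\eta)\le r-2\gamma ,
\end{equation}
and put $M=\lfloor\alpha(1+4\eta)\log_2K\rfloor$. Then $2^{-(1-\eta)M}\le2K^{-\alpha-\eta}$.

Let $\sigma=\sqrt{2t}$, and let $L\ge0$ be the least integer with $2^L\sigma\ge1$. Then $2^L\le2(1+t^{-1/2})$. It suffices to approximate $R_i(t)$ uniformly within $C2^L2^{-(1-\eta)M}$.

\medskip\noindent\emph{Step 1: grading the interactions.}
Let $X=x+\sigma G$, with $G$ a standard Gaussian vector. Using \eqref{eq:dyadic}, we split $f_a(X,z)$ into the following \emph{terms}. Each term has a level and a cost.
\[
\begin{array}{llll}
\text{type}&\text{term}&\text{level}&\text{cost}\\ \hline
\text{static}&f_{a,\ell}(x,z)&0\le\ell<L&\alpha\ell\\
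\text{increment}&f_{a,\ell}(X,z)-f_{a,\ell}(x,z)&0\le\ell<L&\alpha\ell+L-\ell\\
\text{top}&\sum_{\ell'\ge L}f_{a,\ell'}(X,z)&L&\alpha L
\end{array}
\]
Increments and top terms are called \emph{moving}. A moving term of level $\ell$ has cost $\alpha\ell+L-\ell\le\alpha L$.

Static terms of visible factors are deterministic. We remove them from the list and call their sum $\Phi(x)$. Let $b_0\ge1$ be an integer, to be fixed in Step 5. For $w\in\mathbb C$, define
\[
F_a(w)=\sum_{\text{terms }u\text{ of }a}w^{\,b_0+\lfloor\operatorname{cost}(u)\rfloor}\,u,\qquad Z(w,x)=\E_{G,z}\exp\sum_aF_a(w).
\]
Then $\rho_t(x)\propto e^{\Phi(x)}Z(1,x)$. By \eqref{eq:split}, $R_i(t)=g(1,\cdot)$, where
\[
g(w,x)=\frac{\partial_iZ(w,x)}{Z(w,x)}-\sum_{a\ni i,\ a\text{ visible}}\partial_i\,\E F_a(w).
\]

\medskip\noindent\emph{Step 2: a bound in a complex domain.}
Write the expectations as integrals over $X\in\mathbb R^d$. The variable $x$ then enters only through the Gaussian density and the trigonometric polynomials $f_{a,\ell}(x,z)$. So $Z$ and $\E F_a$ are entire in $(w,x)$ and periodic in $x$. We evaluate them at $x+\ii y$ on the domain
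\begin{equation}\label{eq:domain}
|w|\le2^{1-\eta},\qquad|y|_\infty\le\epsilon_12^{-L},
\end{equation}
still writing $X=x+\sigma G$.

The shift multiplies the Gaussian density by $\prod_v(1+Y_v)$, where
\[
1+Y_v=\exp\big(\ii y_vG_v/\sigma+y_v^2/(2\sigma^2)\big).
\]
We have $|y_v|/\sigma\le\epsilon_1$. Fix $\epsilon_1=\epsilon_1(r,D)\le1$ so that these $Y_v$ satisfy the norm condition of Lemma~\ref{lem:zero} with $D'=D+1$.

Increments occur only when $L\ge1$, in which case $\sigma<2^{1-L}$. By \eqref{eq:dyadic} and Bernstein's inequality on the strip, every term $u$ of a factor $a$ satisfies
\[
|u|\le C\delta\,2^{-\operatorname{cost}(u)}\Big(1+\sum_{v\in a\cap[d]}|G_v|\Big),\qquad|\partial_{x_i}u|\le C\delta\,2^{L-\operatorname{cost}(u)} .
\]
The derivative is taken with $X$ fixed. Hence, on \eqref{eq:domain},
\[
|F_a|\le\delta'\Big(1+\sum_{v\in a\cap[d]}|G_v|\Big),\qquad|\partial_{x_i}F_a|\le\delta'2^L,\qquad\delta':=C\delta\,2^{b_0}\max_a\sum_{u\text{ of }a}2^{-\eta\operatorname{cost}(u)} .
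\]
The last sum is at most $C$. Without hidden variables there are only moving terms, and the sum is at most $C2^{-\eta L}\le Ct^{\eta/2}$. Once $b_0$ is fixed, we can therefore choose $\delta_0$ so that, in both cases of the proposition, $\delta'\le1$ and $\|e^{F_a}-1\|_{L^{2D'}}\le\epsilon_0$.

Apply Lemma~\ref{lem:zero} to the functions $e^{F_a}-1$ and $Y_v$. It shows that $Z\ne0$ on \eqref{eq:domain}. Differentiating $Z$ in $x_i$ inserts the observable
\[
(G_i-\ii y_i/\sigma)/\sigma+\sum_{a\ni i}\partial_{x_i}F_a .
\]
This is a sum of at most $D+1$ local functions, each of $L^2$ norm at most $C2^L$. The lemma gives $|\partial_iZ/Z|\le C2^L$. The same differentiation gives $|\partial_i\E F_a|\le C2^L$ directly. Thus $|g|\le C2^L$ on \eqref{eq:domain}, with $C$ independent of $b_0$.

Expand $g=\sum_mg_m(x)w^m$, and let $Q=\sum_{m\le M}g_m$, with Fourier coefficients $Q_k$. Cauchy's estimate gives $|g_m|\le C2^L2^{-(1-\eta)m}$ throughout the strip. Summing over $m$, and shifting contours for the second bound, we obtain
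\begin{equation}\label{eq:Q}
\|R_i(t)-Q\|_\infty\le C2^L2^{-(1-\eta)M},\qquad|Q_k|\le C2^L\exp(-\epsilon_12^{-L}|k|_1).
\end{equation}

\medskip\noindent\emph{Step 3: the gain of a power.}
For real $x$, expand $\log Z$ in joint cumulants near $w=0$. This expresses $Q$ as a finite linear combination of functions $\partial_i\operatorname{cum}(u_1,\dots,u_n)$. Let $u_j$ belong to the factor $a_j$ and have level $\ell_j$ and cost $c_j$. A tuple that contributes has the following properties.
\begin{itemize}
\item It satisfies $n\le M/b_0$ and $\sum_jc_j\le M$, and some $a_j$ contains $i$.
\item Its terms are connected through shared random variables, since otherwise the cumulant vanishes. Here a static term involves only hidden variables, while a moving term also involves the $G_v$ of its factor.
\item It is not a single term of a visible factor. Those terms were subtracted in the definition of $g$.
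\end{itemize}
Let $U$ be the set of visible variables in $\bigcup_ja_j$. For $v\in U$, put $\ell(v)=\max\{\ell_j:v\in a_j\}$. We claim that
\begin{equation}\label{eq:gain}
\sum_{v\in U}\ell(v)\le\frac{r-4\gamma}\alpha\sum_jc_j\le\frac{r-4\gamma}\alpha M .
\end{equation}

Assign each $v\in U$ to one term that attains its maximum, and call that term its owner. If $u_j$ owns $r_j$ variables, the left side of \eqref{eq:gain} equals $\sum_jr_j\ell_j$. Call $u_j$ \emph{saturated} if $r_j=r$.

A saturated term belongs to a visible factor. It is therefore moving, and its presence forces $n\ge2$. By connectedness, it shares some $G_v$ with another moving term. That second term does not own $v$, so it is unsaturated. Each unsaturated term arises in this way from at most $r$ saturated terms, namely the owners of its variables.

Let $P$ be the number of unsaturated moving terms. There are then at most $(r+1)P$ moving terms, with total cost at most $(r+1)P\alpha L$. Now consider the slack $\frac r\alpha c_j-r_j\ell_j$ of each term.
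\begin{itemize}
\item For a saturated term it is nonnegative.
\item For a static term, $r_j\le r-1$, so the slack is at least $\ell_j=c_j/\alpha$.
\item For an unsaturated moving term it is at least $\ell_j+\frac r\alpha(L-\ell_j)\ge L/\alpha$.
\end{itemize}
The total slack is thus at least
\[
\frac1\alpha\sum_{u_j\text{ static}}c_j+\frac{PL}\alpha\ge\frac1{(r+1)\alpha^2}\sum_jc_j=\frac{4\gamma}\alpha\sum_jc_j .
\]
This proves \eqref{eq:gain}.

\medskip\noindent\emph{Step 4: discarding high frequencies.}
Call $(U,\ell(\cdot))$ the \emph{profile} of the tuple, and put $|k|_\ell=\sum_{v\in U}2^{-\ell(v)}|k_v|$. A cumulant is a linear combination of products of moments, in which each $u_j$ appears once. Every $k$ in its spectrum therefore has $\supp k\subseteq U$.

If $\ell(v)<L$, then no top term involves $v$, and $|k_v|\le\sum_{j:v\in a_j}2^{\ell_j}$. Consequently $|k|_\ell\le rM+2^{-L}|k|_1$. By \eqref{eq:Q}, each $k$ with $Q_k\ne0$ has a profile for which
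\[
\supp k\subseteq U,\qquad|Q_k|\le C2^Le^{rM}e^{-\epsilon_1|k|_\ell}.
\]
Fix one such profile for each $k$.

There are at most $C^M$ profiles. Indeed, $U$ comes from a connected family of at most $M$ factors covering $i$, and $|U|$ and $\sum_v\ell(v)$ are both at most $rM$. For each profile and each $A_0>0$,
\[
\sum_{\substack{\supp k\subseteq U\\|k|_\ell>A_0M}}e^{-\epsilon_1|k|_\ell}\le e^{-\epsilon_1A_0M/2}\prod_{v\in U}\big(C2^{\ell(v)}\big)\le e^{-\epsilon_1A_0M/2}C^M .
\]
None of these constants depends on $b_0$. We can therefore fix $A_0=A_0(\alpha,r,D)$ so that
\begin{equation}\label{eq:tail}
\sum_{k:\ |k|_\ell>A_0M}|Q_k|\le C2^L2^{-M}.
\end{equation}

\medskip\noindent\emph{Step 5: the remaining frequencies lie in $\mathcal H_i$.}
Let $Q_k\ne0$ and $|k|_\ell\le A_0M$. We have $\tau_i(k)\le M/b_0$ and $|U|\le rM/b_0$. The function $p\mapsto(1+A_0M/p)^p$ is increasing. The arithmetic--geometric mean inequality therefore gives
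\[
B^{\tau_i(k)}\prod_v(1+|k_v|)\le2^{\sum_v\ell(v)}\,B^{M/b_0}\,(1+A_0b_0/r)^{rM/b_0}.
\]
Choose $b_0$ so large that $B^{1/b_0}(1+A_0b_0/r)^{r/b_0}\le2^\eta$. This choice then determines $\delta_0$ in Step 2. By \eqref{eq:gain} and \eqref{eq:eta}, the right side is at most
\[
2^{(r-4\gamma+\alpha\eta)M/\alpha}\le K^{r-2\gamma}.
\]
Hence $k\in\mathcal H_i$. By \eqref{eq:Q} and \eqref{eq:tail}, the real polynomial $p=\sum_{k\in\mathcal H_i}Q_ke^{\ii k\cdot x}$ has the required error.
\end{proof}

\begin{thebibliography}{99}

\bibitem{KOP} Y. Khoo, M. Oster, Y. Peng. Optimization-free diffusion model -- a perturbation theory approach. arXiv:2505.23652 (2025).

\bibitem{OAS} K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML (2023).

\bibitem{DKXZ} Z. Dou, S. Kotekal, Z. Xu, H. H. Zhou. From optimal score matching to optimal sampling. Preprint (2024).

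\bibitem{KKOC} H. K. Kwon, D. Kim, I. Ohn, M. Chae. Nonparametric estimation of a factorizable density using diffusion models. arXiv:2501.01783 (2025).

\bibitem{FGL} J. Fan, Y. Gu, X. Li. Optimal estimation of a factorizable density using diffusion models with ReLU neural networks. Preprint (2025).

\bibitem{MW} S. Mei, Y. Wu. Deep networks as denoising algorithms: sample-efficient learning of diffusion models in high-dimensional graphical models. Preprint (2023).

\bibitem{GLMRT} G. A. Gottwald, S. Liu, Y. Marzouk, S. Reich, X. T. Tong. Localized diffusion models. Preprint (2025).

\bibitem{GKL} K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869 (2024).

\bibitem{CKS} S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. Preprint (2024).

\bibitem{Biz} P. Bizeul. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

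\bibitem{CGMV} G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109 (2026).

\bibitem{SKX} S. Sun, M. Kolar, J. Xu. Learning structured densities via infinite dimensional exponential families. NeurIPS (2015).

\bibitem{DR} D. Dereudre, S. R{\oe}lly. Propagation of Gibbsianness for infinite-dimensional gradient Brownian diffusions. J. Stat. Phys. 121 (2005).

\bibitem{Bar} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer (2016).

\bibitem{PR} V. Patel, G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. SIAM J. Comput. 46 (2017).

\bibitem{Dob} R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. Amer. Math. Soc. Transl. Ser. 2, 177 (1996).

\bibitem{DTU} D. D\~ung, V. Temlyakov, T. Ullrich. \emph{Hyperbolic Cross Approximation}. Birkh\"auser (2018).

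\bibitem{CCLLSZ} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. arXiv:2209.11215 (2022).

\bibitem{CDS} G. Conforti, A. Durmus, M. Gentiloni Silveri. Score diffusion models without early stopping: finite Fisher information is all you need. arXiv:2308.12240 (2023).

\bibitem{WVHC} M. M. Wolf, F. Verstraete, M. B. Hastings, J. I. Cirac. Area laws in quantum systems: mutual information and correlations. Phys. Rev. Lett. 100 (2008).

\bibitem{MR} E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. Ann. Appl. Probab. 16 (2006).

\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12 (2012).

\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer (2009).

\bibitem{Fin} H. Finner. A generalization of H\"older's inequality and some probability inequalities. Ann. Probab. 20 (1992).

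\end{thebibliography}

\end{document}
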